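# Polynomial-Time Simulated Annealing with Extended Neighbourhood Can Miss the Shortest Metric Tour by a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulated Annealing (SA) can be tuned through its cooling schedule and through the function which generates its moves. This paper shows that the two together cannot make it a good worst-case approximation algorithm for the metric Travelling Salesman Problem (TSP). We consider SA which starts from a random tour of $n$ cities and forms each proposal from a random number, at most $\sqrt n$, of random 2-opt reversals. For every $K$ there are $\varepsilon>0$ and metric instances on which, with probability tending to one, every tour visited in $n^K$ steps is at least $n^\varepsilon$ times as long as the optimum. The same instance defeats all non-increasing cooling schedules and all time-dependent distributions of the number of reversals. These must be fixed before the run, but may be tuned to the instance. The polynomial form of the bound is correct, since a Cauchy generation function at low temperature attains ratio $O(n^{1/k})$ in $n^{4k+3}$ steps for every fixed $k\ge3$.

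KEYWORDS — Simulated Annealing, Extended Neighbourhood, Travelling Salesman Problem, Approximation Ratio, Algorithm Analysis.

## 1 Introduction

SA is a general method of stochastic search, and the TSP has been its standard test problem since the method was introduced [1, 2]. Sufficiently slow cooling leads to an optimal tour [3], but the convergence theorems say little about runs of polynomial length.

X. Yao [4] proposed to shorten the computation by extending the neighbourhood. In his model the size of each move is drawn from a generation function which changes with the temperature. A related proposal for continuous spaces is in [5]. Yao proved convergence, reported TSP experiments in which Cauchy and hybrid functions did best, and asked for a rigorous analysis of which distributions should be used. Behind this lies a more basic question: how good a tour can SA guarantee in polynomial time when its generation function and cooling schedule are both chosen as well as possible?

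For metric distances, a doubled minimum spanning tree gives ratio 2 and Christofides' algorithm [6] gives $3/2$. This paper shows that SA cannot guarantee any constant, or even $n^{o(1)}$. The result holds for a random initial tour, Metropolis acceptance, any non-increasing schedule fixed in advance, and moves of up to $\sqrt n$ random reversals. No equilibrium assumption is made. To our knowledge the result is new even for standard SA with single 2-opt moves.

Section 2 defines the algorithm and reviews earlier work. Section 3 states the results. Section 4 constructs the instance and establishes its basic properties. Sections 5 and 6 treat slow and fast cooling respectively, and Section 7 concludes the paper.

## 2 A Brief Review of Simulated Annealing for the TSP

Let $L(X)$ be the length of a tour $X$ and OPT the minimum length. A *reversal*, or 2-opt move, takes two edges $x\to y$ and $x'\to y'$ of the oriented tour and replaces them by $xx'$ and $yy'$. It changes nothing if the edges are adjacent.

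An *extended SA* (ESA) starts from a uniformly random tour. Its $i$-th step is as follows.

1. Draw $\xi$ from a distribution $f_i$ on $\{1,\dots,\lfloor\sqrt n\rfloor\}$, the generation function.
2. Obtain $Y$ from the current tour $X$ by $\xi$ successive reversals, each on a uniformly random pair of edges.
3. Accept $Y$ if $L(Y)\le L(X)$, and otherwise with probability $\exp(-(L(Y)-L(X))/T_i)$.

The functions $f_i$ and the temperatures $\infty\ge T_1\ge T_2\ge\cdots\ge0$ are fixed before the run and may depend arbitrarily on the instance. Standard SA is the case $\xi=1$. This follows the scheme of [4], except that $Y$ is the end point of $\xi$ random elementary moves rather than a uniform configuration at distance $\xi$.

Sasaki [7] and Meer [8] proved exponential lower bounds for finding an exactly optimal tour at a fixed temperature. Manthey and van Rhijn [9] bounded the expected tour length from below for independent random weights, under logarithmic cooling near equilibrium. Chen et al. [10] proved inapproximability under arbitrary schedules for the independent set problem. Like them, we use many copies of a vertex to create entropic barriers.

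For $k$-opt local search, Chandra, Karloff and Tovey [11] constructed bad local optima by placing several cities at each vertex of a graph of large girth. Our instance starts from their idea. However, the existence of a bad local optimum does not show that SA reaches it or stays there. Zhong [12] proved the following upper bound:

> For fixed $k\ge3$, a metric tour which cannot be improved by replacing at most $k$ edges has length at most $C_kn^{1/k}\,\mathrm{OPT}$.

## 3 The Limit of Neighbourhood Extension

**Theorem 3.1** *For every $K$ there are $\varepsilon>0$ and metric TSP instances $I_n$, one for each large number $n$ of cities, with the following property. For every ESA, with probability $1-o(1)$, all tours visited on $I_n$ in the first $n^K$ steps have length at least $n^\varepsilon\,\mathrm{OPT}$. The $o(1)$ term is uniform over all ESA's.*

The exponent must tend to zero as $K$ grows, by the following consequence of Zhong's bound.

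**Theorem 3.2** *Fix $k\ge3$ and $c_0>0$. Suppose that for $n^{4k+3}$ consecutive steps on a metric instance, $T_i\le n^{-4k-2}\,\mathrm{OPT}$ and $f_i(\xi)\ge c_0$ for $1\le\xi\le2k$. Then with probability $1-o(1)$ the ESA visits a tour of length at most $2C_kn^{1/k}\,\mathrm{OPT}$.*

*Proof:* Suppose no exchange of at most $k$ edges shortens $X$ by more than $\mathrm{OPT}/n$. Add $\mathrm{OPT}/(2n)$ to the edges of $X$ and $\mathrm{OPT}/n$ to all other edges. The result is a metric with optimum at most $2\,\mathrm{OPT}$ in which $X$ is $k$-optimal. Hence $L(X)\le2C_kn^{1/k}\,\mathrm{OPT}$.

Every longer tour therefore has an exchange which gains more than $\mathrm{OPT}/n$. It can be made by at most $2k$ reversals, two for each segment, so it is proposed with probability at least $c_0n^{-4k}$. Uphill moves add at most $T_i$ in expectation. The expected decrease per step is thus $\Omega(n^{-4k-1}\mathrm{OPT})$. Since $L\le n\,\mathrm{OPT}$, the expected hitting time is $O(n^{4k+2})$, and Markov's inequality applies.

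Q.E.D.

The Cauchy function $f_i(\xi)\propto1/(\xi^2+T_i^2)$ meets the condition on $f_i$ once $T_i\le1$.

The idea behind Theorem 3.1 is as follows. Route a tour through a graph of large girth and consider the set $z$ of edges used an odd number of times. The tour has length at least $|z|$. If each vertex holds many cities, long tour edges are split so quickly that $z$ freezes.

The difficulty is to make $z$ large when it freezes, whatever the schedule. Our instance therefore has two parts. If the schedule spends enough time in a certain range of temperatures, the two neighbours of a special city wander through part $A$ and make its set $z$ large, as in the worm algorithm [13]. Otherwise part $B$ is quenched, and its stored energy is released as random paths which have the same effect.

## 4 A Hard Instance

### 4.1 Preliminaries

Append $n^3$ steps with $\xi=1$ and $T=0$ to the run, and enlarge $K$ to an integer such that the whole run has at most $n^K$ steps. Write $\beta=1/T$.

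We say that step $i$ lasts $\theta_i=\mathbb E_{f_i}[\xi]/\binom n2$ units of *time*. An event occurs at *rate* $a$ if its probability at step $i$, given the past, is $a\theta_i$. Time is a deterministic function of the step number.

Constants $c,C>0$ depend only on $K$ and may change from line to line. We write w.h.p. for probability $1-o(1)$ and w.o.p. for probability $1-n^{-\omega(1)}$. Once a property has been shown to hold w.h.p., later estimates refer to the process stopped at its first failure.

The first lemma is a standard drift estimate, in the manner of [14].

**Lemma 4.1** *Let $Z$ be an adapted integer process with $0\le Z\le n$, whose upward jumps are at most a constant $J\ge1$.*

*(a) Let $k\in\{1,2\}$ and $y\ge\ln^3n$. Suppose that whenever $Z\ge y$, it falls at rate at least $aZ^k$ and rises at rate at most $ay^k/(10J)$. Then w.o.p. $Z\le2y$ at all times after $C\ln n/a$ if $k=1$, and after $C/(ay)$ if $k=2$.*

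*(b) Let $\gamma\in(0,1]$ be constant. Suppose that $Z$ falls at rate at least $a$ whenever it is positive, and always rises at rate at most $an^{-\gamma}$. Then w.h.p. it reaches zero within time $3(Z(0)+\ln^2n)/a$, and afterwards never exceeds*

$$F(J,\gamma)=\lceil 6(K+1)J/\gamma\rceil .$$

*Proof:* Suppose that for $Z\ge x$ the falling rate is at least $a'$ and the rising rate at most $a'/(10J)$. Then $\exp((Z+a't/3)/J)$ is a supermartingale during each stay in $[x,\infty)$. By the maximal inequality and a union bound over starting steps, w.o.p. $Z+a't/3$ never gains more than $\ln^2n$ during such a stay. Hence $Z$ passes from a value $Z_0$ to below $x$ within time $3(Z_0+\ln^2n)/a'$, and then stays below $x+J+\ln^2n$.

For (a), use $x=2^iy$ and $a'=ax^k$ for decreasing $i$, and add the times. For (b), use $x=1$. In this case $n^{\gamma Z/(2J)}$ is also a supermartingale while $Z>0$. An excursion from zero therefore exceeds $J+2J(K+1)/\gamma$ with probability at most $n^{-K-1}$.

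Q.E.D.

We use the graphs of Lubotzky, Phillips and Sarnak [15]. For primes $p,q\equiv1\pmod4$ with $q>p^8$, they give a connected $(p+1)$-regular graph on $q(q^2-1)$ or $q(q^2-1)/2$ vertices. Its girth is at least $2\log_pq$, and its eigenvalues other than $\pm(p+1)$ have modulus at most $2\sqrt p$.

For a constant integer $g\ge16$ and large $q$, choose $p\in[q^{1/g}/2,q^{1/g}]$ and call the graph $G(q,g)$. It has degree $D=p+1$, girth at least $2g$, and $N=\Theta(D^{3g})$ vertices.

**Lemma 4.2** *The graph $G(q,g)$ has the following properties.*

*(a) Let $z$ be a set of at most $N\sqrt D$ edges, and let $l$ be constant. There are $O(ND^{l-i/8})$ walks of length $l$ with at least $i$ steps in $z$.*

*(b) The diameter is at most $10g$, and all but $O(N^2/D)$ pairs of vertices are at distance at most $3g+2$.*

*Proof:* (a) Let $Q$ be the set of vertices of $z$-degree above $D^{3/4}$, so that $|Q|\le2ND^{-1/4}$. Divide the adjacency matrix of $z$ into three parts. The part inside $Q$ has norm at most $2D|Q|/N+2\sqrt D$. The part outside $Q$ has norm at most $D^{3/4}$. The part between the two has norm at most $\sqrt{D\cdot D^{3/4}}$. The whole matrix thus has norm $O(D^{7/8})$. Now choose the positions of the $i$ steps and multiply the norms.

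(b) After $l$ steps, the law of a simple random walk is within Euclidean distance $(2/\sqrt D)^l$ of the uniform law on the graph, or on one side if the graph is bipartite. So at most $2N^2(4/D)^l$ vertices are farther than $l+1$ from its start. Take $l=7g$ and $l=3g+1$.

Q.E.D.

### 4.2 Construction of the instance

Put $\kappa=3(K+1)$ and

$$H(\alpha,j,w)=j^*+F\!\left(\frac{100\kappa}{\alpha}+w+2\kappa j^*,\ \frac{\alpha}{1000}\right),\qquad j^*=3^{\lceil4/\alpha\rceil+1}j .$$

Define the following constants in the order shown:

$$\begin{aligned}
&\alpha_3=1/10,\qquad r=H(\alpha_3,1,0)+1,\qquad \alpha_2=1/(20r+100),\\
&\sigma=100\kappa/\alpha_2+2\kappa H(\alpha_2,r,0)+1,\\
&g'=10\kappa\,(F(4\kappa,10^{-4})+1),\qquad R=100\kappa g',\qquad h'=100\kappa R,\\
&d_B=\sigma(h'+3R),\qquad \alpha_1=1/d_B,\\
&H_1=H(\alpha_1,r,2\kappa d_B),\qquad g=10\kappa H_1,\qquad h=100\kappa g.
\end{aligned}$$

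Note that $\alpha_1<\alpha_2<\alpha_3$ and $g\ge2g'$.

Take a prime $q\equiv1\pmod4$ in $[n^\delta,2n^\delta]$, where $\delta>0$ is fixed below. Let $G=G(q,g)$ and $G'=G(q,g')$, with degrees $D,D'$ and orders $N,N'$. Then $N'=\Theta(N)$. Put

$$m=\lfloor n^{1/200}\rfloor,\qquad m'=\lfloor m^{1/20}\rfloor,\qquad \mu=\lfloor\sqrt D\rfloor .$$

The letter $P$ denotes a factor $N^C$, where $C$ may change from line to line but does not depend on $\delta$. Only finitely many such factors occur. We choose $\delta$ so small that each is at most $m^{\alpha_1/1000}$.

The cities are placed at the sites of the following network, with shortest-path distances.

- **Part $A$.** Attach a path of $r$ edges, the *stem*, to a vertex $\rho$ of $G$. Call its free end $o$ and the resulting graph $\hat G$. All edges have length 1, and each vertex is a *cluster* of $m$ cities. One more city $s$ is joined to every vertex $v$ by an edge of length $h+\mathrm{ht}(v)$, where $\mathrm{ht}(v)=\min\{r,\mathrm{dist}(v,o)\}$.
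- **Part $B$**, with lengths in units of $\sigma$. The edges of $G'$ have length 1, and each vertex is a cluster of $m'$ cities. Each vertex is joined by an edge of length $2R$ to its own *reservoir* of $\mu$ cities. Two single cities, the *anchors*, are joined to a vertex $\rho'$ by edges of length $R$. Reservoirs and anchors are called *upper* sites. Any two upper sites are joined by an edge of length $2R$.
- **The hub** holds all remaining cities. It is joined to $o$ by an edge of length $h$ and to $\rho'$ by an edge of length $\sigma h'$.

To make all distances positive, add $1/n$ to each of them. This adds 1 to every tour and does not affect the algorithm, so we ignore it.

Doubling a spanning tree shows that $\mathrm{OPT}=O(N)$. The parts have $n_A$ and $n_B$ cities, with $n_0:=n_A+n_B\le n^{1/100}$ and $n_B\le m^{1/15}$. Distances within $B$ and the hub are at most $d_B$.

A *loop* is a tour edge with both ends in the same cluster or reservoir. An *$A$-edge* is a tour edge with at least one end in $A$. The *$A$-view* of a tour is the list of its $A$-edges, with all cities outside $A$ identified with the hub. Let $L_A$ be its length. Define $B$-edges, the $B$-view and $L_B$ in the same way. Then $L=L_A+L_B$.

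A city in a cluster of $A$ has that vertex as its *position*, and cities outside $A$ have position $o$. For an $A$-edge not at $s$, let $\ell$ be the distance in $\hat G$ between the positions of its ends. For an edge from $s$ to position $v$, let $\ell=\mathrm{ht}(v)$. If $W$ edges join $A$ to the outside, then

$$L_A=2h+\sum\ell+hW. \tag{1}$$

For $B$, the *foot* of a cluster or reservoir is its vertex of $G'$. The foot of an anchor or an outside city is $\rho'$. For a $B$-edge let $\ell'$ be the distance in $G'$ between the feet of its ends, except that $\ell'=0$ if both ends are upper.

A *vertical* edge joins a reservoir city to a city which is not upper. Let $V$ be the number of vertical edges, and let $\Psi$ be $V$ plus the number of upper ends of non-loop edges. If $W'$ edges join $B$ to the outside, then

$$L_B/\sigma=\sum\ell'+R\Psi+h'W'. \tag{2}$$

### 4.3 Rates of the moves

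Call a reversal *double* if both removed edges touch $A\cup B$. Call it a *break* if one removed edge lies inside the hub and the other inside $A$ or inside $B$. All other reversals are *idle*, and change neither view.

A step is *simple* if its proposal contains exactly one non-idle reversal. It is *exceptional* if the proposal contains a double reversal and another non-idle one. Each reversal is non-idle with conditional probability at most $4n_0/n$, and double with conditional probability at most $2n_0^2/\binom n2$. Since $\xi\le\sqrt n$, we obtain three facts.

**(R1)** Exceptional steps have rate at most $8n_0^3/\sqrt n\le n^{-1/3}$. W.h.p. none occurs in a given period of length $n^{1/10}$.

**(R2)** Consider a family of non-idle reversals. Suppose their acceptance probabilities sum to between $a_1$ and $a_2$ in every tour with the current views. Then accepted simple steps from this family have rate between $(1-o(1))a_1$ and $a_2$.

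**(R3)** With probability at least $1-2/n$, no proposal has more than $\kappa$ non-idle reversals, and no accepted step raises $L$ by more than $(K+1)T\ln n$.

By (R3) we may modify the algorithm to reject such proposals. A step then removes and adds at most $2\kappa$ edges in each view. If $\beta\ge\alpha\ln m$, it raises $L$ by at most $100\kappa/\alpha$. The modification affects none of the lower bounds on rates used below.

For $i=1,2,3$ let $t_i$ be the time from which $\beta\ge\alpha_i\ln m$. Put

$$t^-=t_1+m^{-1/2},\qquad t^+=t_1+m^{-1/4}.$$

The schedule is called *slow* if $t_2\ge t^+$, and *fast* otherwise.

**Lemma 4.3** *The following hold w.h.p.*

*(a) Until $t^+$, only $O(1)$ tour edges lie inside $B$. In particular $L\ge n_B\ge N\sqrt D$.*

*(b) After $t_1$, $W$ never rises and is never changed by an exceptional step. Every other step which changes the $A$-view is simple and removes two $A$-edges. Subject to (R3), such a reversal is accepted with probability $\min\{1,e^{-\beta\Delta}\}$, where $\Delta$ is the change in $\sum\ell$.*

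*Proof:* (a) W.h.p. the initial tour has no edge inside $B$. Creating one requires a reversal on two $B$-edges, which has rate at most $2n_B^2$. Before $t_1$, a break of such an edge is accepted with probability at least $e^{-2\beta d_B}\ge m^{-2}$. The edge is therefore destroyed at rate at least $n^{0.98}$, and Lemma 4.1(b) applies. W.h.p. no such edge is created in $[t_1,t^+]$, because $n_B^2m^{-1/4}\to0$.

(b) A rise of $W$ costs at least $2h$. This exceeds the sum of the largest gain $22\kappa g$ in $\sum\ell$, the largest gain $2\kappa d_B$ in $L_B$, and the permitted rise $100\kappa d_B$. So $W$ never rises.

The reversal of any two edges entering $A$ lowers $W$ and is accepted. Thus $W$ reaches 2 in expected time $O(1)$, and by (R1) it does so w.h.p. before the next exceptional step.

A reversal which removes only one $A$-edge either raises $W$ or leaves the $A$-view unchanged. Consider one which removes two. If it joins two outside ends, the triangle inequality shows that $\Delta\le0$ and that $L_B$ does not rise. Otherwise $W$ and $L_B$ are unchanged.

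Q.E.D.

### 4.4 Long edges do not appear

Suppose a cluster is an inner vertex of a shortest path between the ends of a tour edge. A reversal of that edge with a loop of the cluster *splits* the edge into two, at no cost. This holds whatever the orientation of the two edges.

**Lemma 4.4** *Let $\alpha=\alpha_i$ for some $i\in\{1,2,3\}$, and let $j\ge1$ and $w\ge0$ be constant integers. W.h.p., from time $t_i+m^{\alpha/2-1}$ on,*

$$\sum\ell+W\le m^{1-\alpha/3}, \tag{3}$$

*so every cluster of $A$ has at least $m/2$ loops. Moreover, from that time on every $A$-edge has $\ell\le H(\alpha,j,w)$, as long as all steps since $t_i$ satisfy the following conditions:*

*(i) before the step, each edge at $s$ has $\ell\le j$ or $\ell<r$;*

*(ii) if the step is exceptional and changes the $A$-view, it lowers $L_B$ by at most $w$.*

*Proof:* Let $\Lambda=\sum\ell+hW$. Take two edges of the $A$-view which run from the same site to the same other site. Their reversal lowers $\Lambda$. There are at most $P$ ordered pairs of sites, so for $\Lambda\ge\sqrt m$ the Cauchy–Schwarz inequality gives a falling rate of at least $\Lambda^2/P$. The rising rate is at most $Pm^{2-\alpha}$. Lemma 4.1(a) gives (3) after time $Pm^{\alpha/3-1}$.

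For $k\ge0$ put

$$j_k=3^kj,\qquad U_k=\sum(\ell-j_k)_+,\qquad y_k=\max\{m^{1-(k+1)\alpha/4},\,m^{\alpha/100}\}.$$

By (3), $U_0\le y_0$. Suppose $U_k\le y_k$. A simple step which raises $U_{k+1}$ creates an edge with $\ell>3j_k$, and there are two cases.

- Both removed edges have $\ell\le j_k$. Then $\Delta\ge j_k+1\ge k+2$, and the rate is at most $Pm^{2-\alpha(k+2)}$.
- One removed edge has $\ell>j_k$. There are at most $y_k$ such edges. Either the other edge has $\ell>0$, or it has $\ell=0$ and $\Delta\ge1$. The rate is at most $y_k(m^{1-\alpha/3}+Pm^{1-\alpha})$.

Including exceptional steps, $U_{k+1}$ rises at rate at most $Pm^{1-\alpha/3}y_k$.

By (i), each edge counted in $U_{k+1}$ can be split by at least $m/2$ loops, and splitting lowers $U_{k+1}$. The falling rate is thus at least $cmU_{k+1}$, and at least $m/3$ when $U_{k+1}>0$. Lemma 4.1(a) gives $U_{k+1}\le y_{k+1}$ after a further time $O(\ln n/m)$.

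Finally take $k=\lceil4/\alpha\rceil$. Then $y_k=m^{\alpha/100}$ and $j_{k+1}=j^*$, and $U_{k+1}$ rises at rate at most $m^{1-\alpha/4}$. By (ii) and Lemma 4.3(b), a step raises $\sum\ell$ by at most $100\kappa/\alpha+w$. It therefore raises $U_{k+1}$ by at most $100\kappa/\alpha+w+2\kappa j^*$. Lemma 4.1(b), with $\gamma=\alpha/1000$, gives the stated bound. The total waiting time is below $m^{\alpha/2-1}$.

Q.E.D.

Conditions (i) and (ii) always hold for $j=r$ and $w=2\kappa d_B$. Hence all $A$-edges have $\ell\le H_1$ from well before $t^-$ onwards.

A large move might use a gain in one part to pay for a loss in the other. The next lemma controls this.

**Lemma 4.5** *W.h.p., after $t_2$, $L_B$ never rises, and no exceptional step both lowers $L_B$ and changes the $A$-view.*

*Proof:* We consider the run up to the first violation. A rise of $L_B$ is at least $\sigma>100\kappa/\alpha_2$. A non-exceptional step which raises $L_B$ does not lower $L_A$, so it is rejected.

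W.h.p. no step in $[t_2,t_2+n^{1/10}]$ is exceptional. Since $h'$ dominates the other changes in (2), $W'$ cannot rise. As in Lemma 4.3(b), it w.h.p. reaches 2 in this period. Afterwards Lemma 4.4 applies with $(\alpha_2,r,0)$, so an exceptional step lowers $L_A$ by at most $2\kappa H(\alpha_2,r,0)$. By the choice of $\sigma$, it cannot raise $L_B$.

For the second assertion, note that when $W'=2$ the edges not touching $B$ form a single path. Call an edge of the current tour *cut* if some reversal of the proposal selects it. The proposal is a sequence of operations on the oriented segments between cut edges. Replace the cut edges on the path by any other set of the same size on the path, and perform the same operations on the corresponding segments. This gives an equally likely proposal with the same $B$-view.

Given the proposed $B$-view and the number of cuts on the path, these cuts therefore form a uniformly random set. Its size is at most $2\sqrt n$. Since $W=2$ by this time, the $A$-view can change only if an edge inside $A$ is cut. This has conditional probability at most $n^{-1/3}$.

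Let $p_i$ be the conditional probability that proposal $i$ lowers $L_B$. A violation at step $i$ has probability at most $n^{-1/3}p_i$, whereas $L_B$ actually falls with probability at least $p_i/2-n^{-K-1}$. It can fall only $O(n_B)$ times, so $\mathbb E\sum p_i=O(n_B)$. The probability of a violation is $O(n^{-1/3}n_B)=o(1)$.

Q.E.D.

## 5 Simulated Annealing with Slow Cooling

**Theorem 5.1** *If the schedule is slow, then w.h.p. $L_A\ge N\sqrt D/2$ at all times after $t^+$.*

We first estimate how often each edge of $\hat G$ is used. We then show that the edges at $s$ build a large odd set, and are captured before they can destroy it.

### 5.1 Loads

After $t^-$, each $A$-edge not at $s$ has a unique shortest path in $\hat G$, called its *route*. The *load* $M_e$ is the number of these routes which contain the edge $e$. Let $U=\sum(\ell-1)_+$, summed over the same $A$-edges.

Divide $[t^-,t_3)$ into $O(\ln n)$ *epochs*, in each of which $\beta$ varies by less than 1. In each epoch let $\lambda$ be the initial value of $me^{-\beta}$. Add a *final epoch* $[t_3,t_3+m^{-0.9}]$ with $\lambda=m^{0.9}$. Thus $\lambda\ge m^{0.9}$ and $me^{-\beta}\le\lambda$ in every epoch.

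With $t$ the time since the start of the current epoch, put

$$\eta=m^{-\alpha_1/3},\qquad \Phi=\min\{\eta m,\ \lambda+1/t\}.$$

The *steady part* of a non-final epoch is the part with $t\ge\ln^2n/\lambda$. It may be empty.

**Lemma 5.1** *W.h.p., $M_e\le C\Phi$ for all $e$ and $U\le P\eta\Phi$ throughout all epochs, and $M_e\ge c\lambda$ for all $e$ throughout all steady parts.*

*Proof:* Exceptional steps and steps involving $s$ have rate at most $Pm=o(\lambda^2)$. In any other step, the two old and two new routes form a closed walk shorter than the girth. They lie in a tree, and $M_e$ changes by $0$ or $\pm2$.

The load falls only if both old routes contain $e$, and it does fall if they cross $e$ in the same direction. For large $M_e$ the falling rate is therefore between $M_e^2/5$ and $M_e^2/2$.

The load rises only if the old routes lie on opposite sides of $e$ in the tree. They are then linked by a path through $e$ of some length $i$, and $\Delta=2i$. There are at most $iD^{i-1}$ such paths, and at most $2m$ routes contain a given vertex. The rising rate is thus at most

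$$\sum_{i\ge1}iD^{i-1}(2m)^2e^{-2\beta i}\le5\lambda^2 .$$

In a non-final epoch, the loops at the two ends of $e$ give a rising rate of at least $\lambda^2/40$.

Apply Lemma 4.1(a) to $M_e$, with $k=2$ and each integer $y\ge C\lambda$. Together with (3), this gives $M_e\le C\Phi$. For the lower bound, apply it to $Z=(\lfloor c\lambda\rfloor-M_e)_+$ with $k=1$ and $y=c\lambda/4$. When positive, $Z$ falls at rate at least $Z\lambda/(40c)$ and rises at rate at most $c^2\lambda^2$. This suffices for small $c$.

We now have $\sum\ell\le P\Phi$. A simple step not involving $s$ can raise $U$ only in three ways: both old edges have $\ell>0$; one has $\ell>0$ and $\Delta\ge1$; or $\Delta\ge2$. Hence $U$ rises at rate at most $P\Phi^2$. By splitting, it falls at rate at least $cmU$.

Apply Lemma 4.1(a) to the period of length $C\ln n/m$ before any given moment, taking $\Phi=\eta m$ before $t^-$. In this period $\Phi$ is at most twice its value at that moment. Thus $U\le P\Phi^2/m\le P\eta\Phi$.

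Q.E.D.

### 5.2 Growth of the odd set

The positions of the two tour neighbours of $s$ are called the *walkers*. A vertex or walker is *far* if it lies in $G$ at distance at least 5 from $\rho$.

Route each edge at $s$ from its walker to $o$ along a fixed shortest-path tree. Let $z$ be the set of edges of $\hat G$ which lie on an odd number of routes, including these two. By (1), $L_A\ge|z|$.

Each cluster contains an even number of edge ends, so all degrees in $z$ are even. A non-zero change of $z$ therefore contains a cycle. Since $4\kappa(H_1+4)<g$, the set $z$ can change only when the multiset of far walkers changes.

Call such a step a *far move* if a far walker leaves its vertex, and an *entry* otherwise. At most two entries occur between consecutive far moves. Any step changes at most $44\kappa g$ edges of $z$.

Consider a walker at $u$, and orient the tour from $s$ towards it. A reversal with a *partner* edge from position $v$ to position $a$ moves the walker to $v$, and

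$$\Delta=\mathrm{dist}(u,a)-\mathrm{dist}(v,a)+\mathrm{ht}(v)-\mathrm{ht}(u). \tag{4}$$

Call a move of the walker *minor* if it is exceptional or if $\ell(\text{partner})+\max\{\Delta,0\}\ge2$. Since $e^{-\beta}\le\eta$, Lemma 5.1 gives the following.

**(W)** Minor moves have rate at most $P\eta\Phi$. Moves with $\ell(\text{partner})\ge1$ or $\Delta\ge1$ have rate at most $P\Phi$.

If $u\in G$ and the partner has $\ell=0$, then (4) equals $\mathrm{dist}(u,v)$ for $v\in G$, and $\mathrm{dist}(u,\rho)$ for $v$ on the stem.

A far move is *regular* if it is simple, $u,a,v$ is a path of length two, and $v$ is far. Such a move has $\Delta=0$. It changes $z$ by this path together with the tree paths of $u$ and $v$.

**Lemma 5.2** *Given the past, a far move in a steady part is irregular with probability $O(1/D)$. It is a regular move along any prescribed path with probability $O(1/D^2)$.*

*Proof:* A prescribed path is taken at rate at most $M_{av}\le C\lambda$ by each walker. Let $a$ be a neighbour of $u$. By Lemma 5.1, at least $cD\lambda$ tour edges with $\ell=1$ meet the cluster $a$, and at most $U+2=o(\lambda)$ other non-loop edges do. As many edges enter the cluster as leave it. By the girth, at most one neighbour of $a$ is not far. Hence, in any orientation, $\Omega(D\lambda)$ edges entering $a$ give regular moves. Regular moves thus have total rate $\Omega(D^2\lambda)$.

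Minor moves have rate $o(\lambda)$. By (4), any other irregular move has as its partner a loop at a neighbour of $u$, an edge with $\ell=1$ at $u$, or an edge with $\ell=1$ from a non-far vertex to a neighbour of $u$. Each kind has rate $O(D\lambda)$.

Q.E.D.

**Lemma 5.3** *If the schedule is slow, then w.h.p. $|z|\ge N\sqrt D/2$ throughout $[t^+,t_3]$.*

*Proof:* In a simple far move, the partner has an end within distance $H_1$ of the walker. If the partner has $\ell=0$, the move is uphill. Far moves therefore have rate $O(D^{H_1+1}\Phi)$. The integral of $\Phi$ outside the steady parts is $O(\ln^3n)$. Since $N=\Theta(D^{3g})$, w.h.p. at most $N$ far moves occur there.

During $[t^-,t^+]$ we have $\beta\le\alpha_2\ln m$. Using a loop, a non-far walker can jump to a vertex at distance 5 from $\rho$ with $\Delta\le2r+9$. A far walker can move to a neighbour with $\Delta=1$. Both happen at rate at least $m^{0.9}/3$. So w.h.p. at least $\sqrt m$ far moves occur before $t^+$.

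Group the far moves, with the entries preceding them, into consecutive blocks of $b=1000\kappa g$ far moves. Call a block *good* if its far moves are all regular, their paths use $2b$ distinct edges, and at most $b/2$ of these edges belong to $z$ at the start of the block.

A good block has at most two entries. Its paths join into at most two walks, and the intermediate tree paths cancel. It therefore raises $|z|$ by at least $b-88\kappa g-44g\ge1$. Every block changes $|z|$ by $O(1)$.

Call a block *bad* if it starts with $|z|\le N\sqrt D$, has all its far moves in steady parts, and is not good. By Lemma 5.2, an irregular move or a repeated edge has probability $O(1/D)$. By Lemma 4.2(a), there are $O(N^2D^{2b-b/16})$ pairs of walks of total length $2b$ with more than $b/2$ steps in $z$. Each pair is followed with probability $O(D^{-2b})$. Given the past, a block is thus bad with probability

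$$O(1/D+N^2D^{-b/16})=o(1).$$

Consequently, for any constant $c>0$, w.o.p. every sequence of $k\ge\ln^2n$ consecutive blocks contains at most $ck$ bad ones. Over any $k$ consecutive blocks which all start with $|z|\le N\sqrt D$, the value $|z|$ then rises by at least $k/2-O(N)$.

It follows that $|z|$ exceeds $N\sqrt D$ within $3N\sqrt D$ blocks, which is before $t^+$. Afterwards it stays above $N\sqrt D-O(N)$ until $t_3$.

Q.E.D.

### 5.3 Capture of the walkers

*Proof of Theorem 5.1:* By Lemma 5.3, it suffices to show that w.h.p. no walker is far after $t_3$.

Consider a steady part. By (W), a walker in $G-\rho$ moves at total rate at most $P\lambda$. Using a loop, it moves one edge towards $\rho$ at rate at least $\lambda/7$. A walker at $\rho$ or on the stem moves at total rate at most $Pm$. Unless it is already at $o$, it jumps there at rate at least $m/3$, since this jump has $\Delta=0$.

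The diameter is constant, so from any position a walker reaches $o$ within time $C/\lambda$ with probability at least $1/P$. Hence there is a factor $P_0=N^C$ such that it w.h.p. reaches $o$ in any given steady period of length $P_0/\lambda$.

Call an epoch *long* if its steady part lasts at least $P_0/\lambda$. A long epoch exists, because $t^+-t^-\ge m^{-1/4}/2$. Let $I$ be the period which begins $P_0/\lambda$ before the end of the last long epoch and ends with the final epoch. This period is deterministic, and w.h.p. contains no exceptional step. All later epochs are short, so $\int_I\Phi\,dt\le P$. W.h.p. each walker visits $o$ during $I$ before $t_3$.

From $o$, a jump to height at least 2 is minor by (4). A move to height 1 has rate at most $P\Phi$. From height 1 the walker returns to $o$ at rate at least $m/3$, and rises at rate at most $P\Phi\le P\eta m$. After its visit to $o$, it therefore reaches height 2 or more during $I$ with probability at most

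$$P\eta\int_I\Phi\,dt=o(1).$$

Thus w.h.p. both walkers have height at most 1 throughout the final epoch. Now apply Lemma 4.4 with $(\alpha_3,1,0)$. Its waiting time $m^{-0.95}$ ends within the final epoch, and condition (ii) holds by Lemma 4.5. Its conclusion $\ell\le r-1$ implies condition (i) for the next step. The walkers therefore remain on the stem for the rest of the run, and $z$ no longer changes.

Q.E.D.

## 6 Simulated Annealing with Fast Cooling

**Theorem 6.1** *If the schedule is fast, then w.h.p. $L_B\ge N'\mu/2$ at all times after $t_2$.*

By Lemma 4.5, $L_B$ is non-increasing after $t_2$, so it suffices to bound its final value. By Lemma 4.3(a), $V=2N'\mu-O(1)$ at time $t_2$.

W.h.p. no step in $[t_2,t_2+n^{1/10}]$ is exceptional. In this period the $B$-view changes only by simple reversals of two $B$-edges. These never raise $W'$, and they are accepted exactly when they do not raise $L_B$.

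A reversal which lowers $W'$ does not raise $\Psi$, and $R$ exceeds any change of $\sum\ell'$ in one step. Hence reversals which raise $\Psi$ are rejected, and those which lower it are accepted. Put

$$t_*=t_2+m'^{-1/20},\qquad \tau=\mu\ln^2n.$$

**Lemma 6.1** *W.h.p., at time $t_*$ we have $L_B/\sigma\le m'^{1/10}$ and $V=2N'\mu-O(1)$. The value $V$ then decreases to zero without rising, and by time $t_*+\tau$ we have $V=0$, $W'=2$, and each reservoir is visited only once. The expected integral of $V$ over this period is $O(\tau)$.*

*Proof:* A reversal which reduces the number of loops in a reservoir does not lower $V$. It therefore raises $\Psi$ and is rejected. One which creates a reservoir loop does not raise $V$. In all other reversals, $V$ and $\Psi$ change by the same amount. Hence $V$ never rises.

As in Lemma 4.4, pairs of parallel edges make $Z=L_B/\sigma$ fall at rate at least $Z^2/P$ when $Z\ge m'^{1/10}/2$. Lemma 4.1(a) gives the bound at $t_*$. The value $V$ can fall only if both removed edges have an upper end. Such steps have rate at most $P$, so w.h.p. none occurs before $t_*$.

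If a reservoir is visited more than once, the reversal of two edges entering it creates a loop and is accepted. At most $\mu$ such reversals are needed for each reservoir, so w.h.p. all are completed within time $\tau$. As before, $W'$ reaches 2 in expected time $O(1)$.

Among the vertical edges, at least $V^2/4-V/2$ pairs have the same direction, upwards or downwards. Each such reversal lowers $V$ by 2.

Moreover, some accepted reversal lowers $V$ whenever $V\ge1$. To see this, orient the tour so that a vertical edge $x\to p$ enters the upper sites. If another edge enters them, reverse these two. Otherwise the upper cities are consecutive in the tour, so some anchor $a$ is followed by an upper city $y$. Then reverse $x\to p$ and $a\to y$.

Thus $V$ falls at rate $\Omega(V^2)$. It reaches zero in expected time $O(1)$, and its expected integral is $O(\ln n)$.

Q.E.D.

Fix a shortest path between each pair of vertices of $G'$. Route every $B$-edge along the path between its feet, omitting edges with two upper ends. Let $z'$ be the set of edges of $G'$ on an odd number of routes. Then $L_B\ge|z'|$.

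For each routed $B$-edge, count the inner sites of a shortest network path between its ends in the $B$-view. Let $U'$ be the total. The contribution of an edge differs from its $\ell'$ by at most 1. A tour is *reduced* if $U'=0$.

After $t_*$ every cluster of $B$ has at least $m'/2$ loops. Splitting therefore lowers a positive $U'$ at rate at least $m'/3$.

**Lemma 6.2** *W.h.p., by time $t_*+\tau+1$ the run reaches a reduced tour in which $V=0$, $W'=2$, each reservoir is visited once, and $|z'|\ge N'\mu/2$.*

*Proof:* An accepted reversal which removes a loop either splits the other edge at a cluster on a shortest path, or leaves the pairs of sites unchanged. It does not raise $U'$ or change $V$. Call the other accepted reversals of two $B$-edges *collisions*. They have rate at most $m'^{1/5}$.

At $t_*$ we have $U'=O(m'^{1/10})$, so w.h.p. the tour becomes reduced before the first collision. A collision in a reduced tour leaves $U'=O(1)$. The next collision then precedes the return to a reduced tour with probability $O(m'^{-4/5})$. The expected number of collisions in the period is at most $Pm'^{1/5}$. Hence w.h.p. every collision in the period takes place in a reduced tour.

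We compare successive reduced tours. A collision and the splittings after it change $O(1)$ edges of $z'$. There are three kinds of collision.

1. An *injection* joins the upper ends of two vertical edges, with feet $u$ and $v$, and joins their lower ends. It lowers $V$ by 2 and adds a shortest $u$–$v$ path to $z'$, modulo 2.
2. A *stray* is any other collision in which one removed edge has exactly one upper end, and the other touches an anchor or the same reservoir. Strays have rate at most $(V+4)(2\mu+4)$. By Lemma 6.1 their expected number is $O(\mu\tau)=o(N')$.
3. The remaining collisions change neither $V$ nor $z'$.

To check the third statement, suppose first that a removed edge joins two upper cities, not both anchors. If the other edge also has two upper ends, nothing is routed and $V$ is unchanged. If it does not, then either $\Psi$ rises, or $\Psi$ is unchanged and $\sum\ell'$ rises. Both cases are rejected.

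In all other cases $V$ and $\Psi$ are unchanged and $\sum\ell'$ does not rise. Regard an edge between the anchors as a trivial route at $\rho'$. The old and new routes then form a closed walk of length at most 4, so by the girth $z'$ is unchanged.

Put $V_0=N'\mu/(1000g')$, and call an injection *early* if it occurs while $V\ge V_0$. W.h.p. there are at least $0.9N'\mu$ early injections. The later ones change at most $10g'V_0=N'\mu/100$ edges of $z'$.

All collisions together change $O(N'\mu)=o(N'\sqrt{D'})$ edges. If $|z'|>N'\sqrt{D'}/2$ in the first reduced tour, the lemma follows at once. Otherwise $|z'|\le N'\sqrt{D'}$ throughout.

In the latter case call a pair $u,v$ *bad* if some shortest path between them has at least half of its edges in $z'$. This includes $u=v$. By Lemma 4.2, and since $g'\ge16$, the number of bad pairs is

$$O\!\left(N'^2/D'+N'D'^{\,15(3g'+2)/16}\right)=O(N'^2/D').$$

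Early injections have total rate $\Omega(N'^2\mu^2)$, while those with a prescribed pair of feet have rate at most $4\mu^2$. Given the past, an early injection thus uses a bad pair with probability $O(1/D')$. W.h.p. all but $o(N'\mu)$ early injections raise $|z'|$ by at least 1. Adding the contributions gives $|z'|\ge N'\mu/2$.

Q.E.D.

*Proof of Theorem 6.1:* Start from the tour of Lemma 6.2, and consider all later steps, including exceptional ones. Both $W'$ and $\Psi$ have their minimum values. Raising either would raise $L_B$, which Lemma 4.5 excludes. So $V$ remains zero and $\sum\ell'$ never rises.

It follows that a step raises $U'$ by at most $4\kappa$. Such steps have rate at most $m'^{1/5}+1$, while a positive $U'$ falls at rate at least $m'/3$. By Lemma 4.1(b), w.h.p. $U'\le F(4\kappa,10^{-4})$ for the rest of the run.

Each step therefore changes at most $4\kappa(F(4\kappa,10^{-4})+1)<g'$ edges of $z'$. Since $V=0$, all degrees in $z'$ are even, so a non-zero change would contain a cycle shorter than the girth. Thus $z'$ is constant, and the final value of $L_B$ is at least $N'\mu/2$.

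Q.E.D.

*Proof of Theorem 3.1:* The instance depends only on $n$ and $K$. By Lemma 4.3(a), w.h.p. $L\ge N\sqrt D$ until $t^+$. Afterwards, w.h.p. $L=\Omega(N\sqrt D)$, by Theorem 5.1 if the schedule is slow and by Theorem 6.1 if it is fast. None of the probability bounds depends on the $f_i$ or the $T_i$. Since $\mathrm{OPT}=O(N)$ and $D\ge n^{\delta/g}/2$, the theorem holds with $\varepsilon=\delta/(3g)$.

Q.E.D.

## 7 Conclusion

For the ESA's defined in Section 2, polynomial time gives a polynomial worst-case ratio on the metric TSP, and no better. A Cauchy generation function makes the exponent tend to zero as the degree of the running time grows. No choice of generation function and non-increasing schedule makes it zero, even with full knowledge of the instance.

The exponent $\varepsilon$ obtained here is extremely small, and we do not know whether the true exponent is of order $1/K$. The proof does not cover reheating, schedules which react to the run, or moves of more than $\sqrt n$ reversals. It also relies on expanders of large girth, so it says nothing about Euclidean instances. Whether SA guarantees a constant ratio in the plane in polynomial time is a natural next question.

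## References

[1] S. Kirkpatrick, C. D. Gelatt, and M. P. Vecchi. Optimization by simulated annealing. *Science*, 220:671–680, 1983.

[2] V. Černý. Thermodynamical approach to the traveling salesman problem: an efficient simulation algorithm. *Journal of Optimization Theory and Applications*, 45:41–51, 1985.

[3] B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 13:311–329, 1988.

[4] X. Yao. Simulated annealing with extended neighbourhood. *International Journal of Computer Mathematics*, 40:169–189, 1991.

[5] H. Szu and R. Hartley. Fast simulated annealing. *Physics Letters A*, 122:157–162, 1987.

[6] N. Christofides. Worst-case analysis of a new heuristic for the travelling salesman problem. Report 388, Graduate School of Industrial Administration, Carnegie-Mellon University, 1976.

[7] G. Sasaki. The effect of the density of states on the Metropolis algorithm. *Information Processing Letters*, 37:159–163, 1991.

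[8] K. Meer. Simulated annealing versus Metropolis for a TSP instance. *Information Processing Letters*, 104:216–219, 2007.

[9] B. Manthey and J. van Rhijn. Towards a lower bound for the average case runtime of simulated annealing on TSP. arXiv:2208.11444, 2022.

[10] Z. Chen, D. Mikulincer, D. Reichman, and A. S. Wein. Time lower bounds for the Metropolis process and simulated annealing. In *APPROX/RANDOM 2025*, LIPIcs 353, article 47, 2025.

[11] B. Chandra, H. Karloff, and C. Tovey. New results on the old $k$-opt algorithm for the traveling salesman problem. *SIAM Journal on Computing*, 28:1998–2029, 1999.

[12] X. Zhong. On the approximation ratio of the $k$-Opt and Lin-Kernighan algorithm. arXiv:1909.12755, 2021.

[13] N. Prokof'ev and B. Svistunov. Worm algorithms for classical statistical models. *Physical Review Letters*, 87:160601, 2001.

[14] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14:502–525, 1982.

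[15] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8:261–277, 1988.
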